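# Heavy-tailed bare-bones swarms: conditions for linear convergence to local minimizers and a critical tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article analyzes the bare-bones swarm with α-stable Lévy steps and greedy selection, with a finite population and no added noise or restarts. The analysis rests on a truncated logarithmic moment Λ of the step. Let α ≤ 1/2 and Λ > 0. For an unconstrained $C^1$ objective with bounded sublevel sets, in any dimension and with any population of at least two points, the swarm almost surely has a stationary accumulation point. If the objective is $C^2$ and satisfies a generic nondegeneracy condition, the whole swarm almost surely converges to a local minimizer at a linear rate. When Λ < 0, a two-point swarm can converge to a nonstationary point of $x^2$. For steps centered at the current point, Λ is positive at every scale exactly when α ≤ 1/2. In that range, no adaptive step size rule can, with positive probability, make two points merge at a non-KKT point of a smooth bound constrained problem.

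**Keywords:** bare-bones swarm; Lévy distribution; premature convergence; linear convergence; augmented Lagrangian

## 1. Introduction

This article studies a swarm method that uses only comparisons of function values to solve

$$\min_{x\in\mathbb R^n}\ \phi(x), \tag{1}$$

where φ may be nonconvex. In Rocha, Costa, and Fernandes (2016), φ is a shifted hyperbolic augmented Lagrangian, minimized over a box. Their convergence theorems assume that each subproblem is solved to ε-global optimality. Their subproblem solver contains a 'master swarm' whose points take Lévy steps of index α = 1/2, scaled in each coordinate by the distance to the best point. This move combines the bare-bones swarm of Kennedy (2003) with Lévy mutations (Lee and Yao 2004; see also Richer and Blackwell 2006). The only length scale of such a swarm is its own spread, so it may collapse in some coordinates before a solution is reached. The question addressed here is what the heavy tails actually guarantee.

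A no-collapse condition for the bare-bones swarm is derived from a difference equation model in Blackwell (2012). For particle swarm optimization, stagnation at nonoptimal points and modifications that remove it are studied in van den Bergh and Engelbrecht (2010) and Lehre and Witt (2011). Schmitt and Wanka (2015) prove that the unmodified method finds local optima in one dimension, and add forced moves in higher dimensions. Raß, Schmitt, and Wanka (2015) explain the freezing of coordinates under experimentally supported assumptions. Recent guarantees rely on a noise floor and a mean-field approximation (Borghi, Huang, and Kim 2026), or concern a mean-field equation with stable jumps (Aceves-Sanchez et al. 2026).

For evolution strategies, which control an explicit step size, stationarity, saddle avoidance and linear rates are available (Glasmachers 2020, 2022; Akimoto et al. 2022; Gissler 2026). No comparable theorem appears to be known for an unmodified bare-bones swarm in several dimensions.

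In the present study such a theorem is proved when α ≤ 1/2 and an explicit number Λ is positive. The condition involves neither the dimension nor the population size. It gives a stationary accumulation point for $C^1$ objectives with bounded sublevel sets (Theorem 3.3). Under a generic second-order assumption it gives linear convergence to a local minimizer (Theorem 3.5). With bounds, it excludes collapse at a non-KKT point, and for centered steps with α ≤ 1/2 this holds under every step size rule (Theorem 4.2). If Λ < 0, two points can fail in one dimension, so no condition valid for all population sizes and dimensions can include that case (Theorem 4.3).

The move of Rocha, Costa, and Fernandes (2016) has a user-specified probability $p$, and it is covered for $p>p^*\approx0.71$. Their experimental value $p=1/2$ fails with two points. Its behavior with larger populations is not decided here.

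Three ideas are borrowed. Potentials that measure the spread of a swarm come from Schmitt and Wanka (2015). The combination of an error with a step size penalty follows Akimoto et al. (2022). The cotangent integral behind the index 1/2 is familiar from oscillating random walks (Kemperman 1974; Menshikov, Petritis, and Wade 2018).

The article is organized as follows. Section 2 presents the algorithm and a potential built from the diameters of all subpopulations. Section 3 proves convergence. Section 4 treats bounds, general step sizes and the critical parameters, and Section 5 concludes.

## 2. Lévy bare-bones swarm algorithm

Let $L$ be symmetric α-stable, with $\mathbb E e^{\mathrm isL}=e^{-|s|^\alpha}$. Let $B\in[0,1]$ be a random variable independent of $L$, and let σ > 0. Define

$$\xi=B+\sigma L,\qquad \Lambda=\mathbb E\big[\log|\xi|\,;\ \xi\le1\big], \tag{2}$$

where $\mathbb E[Z;A]$ means $\mathbb E[Z\mathbf 1_A]$. A step is centered at the current point if $B=1$, at the best point if $B=0$, and at their midpoint if $B=1/2$. By the symmetry of $L$, formula (13) of Rocha, Costa, and Fernandes (2016) is the case $\alpha=\sigma=1/2$, $\mathbb P(B=1)=p=1-\mathbb P(B=0)$.

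**Algorithm 1** (Lévy bare-bones swarm)

1. Generate $m\ge2$ points $x_1,\dots,x_m$ independently and uniformly in a box Ω with nonempty interior.
2. Let $b=x_\ell$ be a best point, with ties broken by index.
3. For each $j\ne\ell$, set $d=x_j-b$ and form the trial $y_i=b_i+\xi_id_i$, $i=1,\dots,n$, with fresh independent copies $\xi_i$ of ξ. Replace $x_j$ by $y$ if $\phi(y)\le\phi(x_j)$.
4. Return to Step 2.

The population at iteration $t$ is $X^t=(x_j^t)_j$ and its best point is $b^t$. The treatment of one index $j$ in Step 3 is called a *move*. Moves are examined one after another, with $b$ fixed during the iteration. Almost surely, two points never agree in any component. Until Section 4, trials are not confined to Ω. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the current population.

**Properties.** Let α ≤ 1/2, let $w$ be the density of ξ, and put $T(t)=\mathbb P(\xi<-t)$.

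- **P1:** $c\le(1+|x|)^{1+\alpha}w(x)\le C$. For $x>0$, $w(-x)$ is nonincreasing and $w(-x)\le w(x)$.
- **P2:** $\sqrt t\,\mathbb P(L>t)$ and $\sqrt t\,T(t)$ are nondecreasing for $t>0$.
- **P3:** Conditionally on $\xi\in I$, where $I$ is an interval, the density of ξ is at most $C/\min\{|I|,1+\operatorname{dist}(0,I)\}$.

For α < 2, the density of $L$ is positive, symmetric, unimodal and asymptotic to a multiple of $|x|^{-1-\alpha}$ (Zolotarev 1986). This gives P1.

For P2, let $Z$ be standard normal. When α = 1/2, $L$ has the law of an independent Cauchy variable divided by $2Z^2$. When α < 1/2, it has the law of the 1/2-stable variable times the square of an independent positive $2\alpha$-stable variable. Both facts follow from characteristic functions. Thus $L$ has the law of $V/Z^2$ with $V$ independent of $Z$. Since $\mathbb P(|Z|<z)/z$ decreases, the first claim follows. The second follows because $t/(t+B)$ is nondecreasing.

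For P3, each $x\in I$ is an endpoint of a subinterval of $I$ of length $\frac12\min\{|I|,1+\operatorname{dist}(0,I)\}$, and on it $w\ge c\,w(x)$.

The following elementary bound is also used. If the law of $Y$ restricted to an event $A$ has density at most $K$, and $0<\theta\le1/2$, then for all $z$ and $s>0$

$$\mathbb E[|Y-z|^{-\theta};A]\le\mathbb P(A)s^{-\theta}+4Ks^{1-\theta}. \tag{3}$$

### 2.1 Assumptions

A *coordinate flat* is a set obtained by fixing some, possibly none, of the components of $x$.

**Assumption A 2.1** $0<\alpha\le1/2$ and $\Lambda>0$.

**Assumption A 2.2** φ is $C^1$ on $\mathbb R^n$ and has bounded sublevel sets.

**Assumption A 2.3** φ is $C^2$ and its Hessian is nonsingular at every stationary point. If a local minimizer also minimizes φ over a coordinate flat, it is the only minimizer over that flat.

**Remark 1** Assumption A 2.3 is generic. If φ is $C^2$ and $\phi(x)/\|x\|\to\infty$, then $\phi(x)-v^Tx$ satisfies it for almost every $v$.

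Indeed, nonsingularity follows from Sard's theorem for $\nabla\phi$. Now fix a set $I$ of free coordinates. For fixed $x_{I^c}$, each maximizer of $x_I\mapsto v_I^Tx_I-\phi(x)$ is a subgradient of the maximal value, which is convex in $v_I$. So the pairs $(v_I,x_{I^c})$ with several maximizers form a null set. The map $x\mapsto(\nabla_I\phi(x),x_{I^c})$ is a local diffeomorphism where the Hessian is positive definite. Hence the offending local minimizers lie in a null set, and so do the corresponding vectors $v=\nabla\phi(x)$.

### 2.2 A potential for the loss of diversity

Assumption A 2.1 is in force in this subsection. Consider one coordinate, with the best point at 0 and the two extreme points at $u\in(0,1]$ and $u-1$. If the point at $u$ moves to $u\xi$, the new diameter is at least

$$R_u=\max\{1-u+u\xi,\ 1-u,\ -u\xi\}.$$

Note that $u|\xi|\le R_u\le1+u|\xi|$, and that $R_u<1$ exactly when $-1/u<\xi<1$. The first lemma shows that the condition Λ > 0, which concerns $u=1$, controls every $u$.

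**LEMMA 2.4** *There is $\theta\in(0,1/2]$ such that $\mathbb E[R_u^{-\theta}-1;\ \xi\le1]\le-cu^\alpha$ for all $u\in(0,1]$.*

*Proof* Let $h(u)=\mathbb E[\log R_u;\xi\le1]$, so that $h(1)=\Lambda$. Put

$$G=\int_1^\infty T(t)\frac{dt}t,\qquad N_\pm=\mathbb E[-\log|\xi|;\ 0<\pm\xi<1].$$

Then $\Lambda=G-N_--N_+>0$, and $N_-\le N_+$ by P1. Consequently

$$k_1N_-+k_2N_+<\tfrac12(k_1+k_2)G\qquad\text{whenever }k_1\ge k_2>0. \tag{4}$$

The function $F(t)=T(0)-T(t)$ is concave, and $N_-=\int_0^1F(t)\,dt/t\ge F(1)$. By P2, $G\ge2T(1)$. Hence $T(0)\le G/2+N_-$.

Let $u<1$, $a=(1-u)/u$ and $\lambda=-\log(1-u)$. Since $1-u+u\xi\ge\xi^u$ for $0<\xi\le1$,

$$h(u)\ge\int_a^\infty T(t)\frac{dt}t-T(0)\lambda-uN_+. \tag{5}$$

Two cases are considered. If $u\le1/2$, P2 bounds the integral below by $a^{-1/2}G\ge2uG$. Also $u\le\lambda\le1.4u$. So (4) gives $h(u)>G(2u-\lambda-u/2)>0$.

If $u>1/2$, then $a<1$. The integral equals $G-T(0)\log a-\int_a^1F(t)\,dt/t$. Since $F(t)/t$ is nonincreasing, the last integral is at most $(1-a)N_-$. With $k=\log(1+a)$, this gives

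$$h(u)\ge G-\tfrac12kG-(k+1-a)N_--uN_+.$$

Here $u=1/(1+a)$ and $k\ge a/(1+a)$, so $k+1-a\ge u$. By (4),

$$h(u)>G\Big[\frac a2\Big(1+\frac1{1+a}\Big)-\log(1+a)\Big]\ge0,$$

where the last step is the trapezoid inequality for $1/t$ on $[1,1+a]$.

Thus $h$ is positive on $(0,1]$, and it is continuous by dominated convergence. By (5) and P1, $h(u)\ge cu^\alpha-Cu$ near 0. Therefore $h(u)\ge cu^\alpha$ on $(0,1]$.

Finally, $\mathbb E[(\log R_u)^2\max\{1,R_u^{-1/2}\}]\le Cu^\alpha$. For $u\le1/2$ this follows from P1 and $1-u\le R_u\le1+u|\xi|$. For $u>1/2$ it follows from $|\xi|/2\le R_u\le1+|\xi|$. Taylor's formula bounds the expectation in the statement by $-\theta h(u)+C\theta^2u^\alpha$, and a small θ is chosen. ∎

Let $z_1,\dots,z_m$ be distinct reals, and let $D(S)$ be the diameter of $\{z_k:k\in S\}$. With a constant $M\ge1$ chosen below, define

$$\Phi(z)=\sum_{S\subseteq\{1,\dots,m\},\ |S|\ge2}M^{|S|}D(S)^{-\theta}. \tag{6}$$

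Let $\Phi^j$ be the sum of the terms with $j\in S$. Fix $j\ne\ell$ and put $d=z_j-z_\ell$. A prime refers to the configuration in which $z_j$ is replaced by $Y=z_\ell+\xi d$.

**LEMMA 2.5** *If $M$ is large enough, then for every half-line $H$*

$$\mathbb E[\Phi^j(z')-\Phi^j(z);\ \xi\in H]\le-c|d|^{-\theta}\,\mathbb P(\xi\in H).$$

*Proof* Each set $S\ni j,\ell$ with $|S|\ge3$ is paired with $S_0=S\setminus\{\ell\}$. Only $\{j,\ell\}$ is left unpaired.

Fix $S\ni j,\ell$, and write $D=D(S)$ and $u=|d|/D$. If $H\subseteq\{|\xi|\ge3/u\}$, then $Y$ is at distance at least $2D$ from every point of $S$, so both diameters at least double. Otherwise $H$ contains one of the tails $\{\pm\xi\ge3/u\}$. Each tail has probability at least $cu^\alpha$, and on it $D'(S)\ge3D$. In this case it is claimed that

$$\mathbb E[D'(S)^{-\theta}-D^{-\theta};\ \xi\in H]\le-cu^\alpha D^{-\theta}, \tag{7}$$

$$\mathbb E\big[(D'(S_0)^{-\theta}-D(S_0)^{-\theta})^+\big]\le Cu^\alpha D^{-\theta}. \tag{8}$$

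If $z_j$ is not an extreme point of $S$, the diameter cannot decrease and the tail gives (7). If it is extreme, then $D'(S)\ge R_uD$, and the same argument applies when $H$ misses $(-1/u,1)$.

If $H$ meets that interval, it contains $(-\infty,-1/u]$ or $[1,\infty)$. Since $R_u\ge u|\xi|$, with equality for $\xi\le-1/u$, P1 gives

$$\mathbb E[1-R_u^{-\theta};\ \xi\ge1]\ge\mathbb E[1-R_u^{-\theta};\ \xi\le-1/u].$$

So the left side of (7) is at most $D^{-\theta}\mathbb E[R_u^{-\theta}-1;\xi\le1]$, and Lemma 2.4 applies.

For (8), pick $k\in S_0\setminus\{j\}$, so that $D'(S_0)\ge|Y-z_k|$. If $u\ge1/8$, use (3) with $s=|d|$. If $u<1/8$, then $D(S_0)\ge7D/8$, and two events are distinguished.

- On $\{u|\xi|\le1/4\}$ the point moves by $Du|\xi-1|\le3D/8$. The contribution is at most $CD^{-\theta}\mathbb E[u|\xi-1|;u|\xi|\le1/4]\le Cu^\alpha D^{-\theta}$.
- The complementary event has probability at most $Cu^\alpha$, and on it $Y$ has density at most $Cu^\alpha/D$. So (3) applies with $s=D$.

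Choose $M\ge C/c$, with the constants of (7) and (8). Every pair $(S,S_0)$ then has a nonpositive contribution. The term $\{j,\ell\}$, for which $u=1$, gives the stated bound in both cases. ∎

The value of $M$ is now fixed.

**LEMMA 2.6** *For every bounded interval $J$ of positive length,*

$$\mathbb E[\Phi^j(z')\mid Y\in J]\le(1-c)\Phi^j(z)+C|J|^{-\theta}.$$

*Proof* Let $I$ be the corresponding interval for ξ, so that $|J|=|d||I|$. By P3 and (3),

$$\mathbb E[\Phi^j(z')\mid\xi\in I]\le C_0\big(|d|\min\{|I|,1+\operatorname{dist}(0,I)\}\big)^{-\theta}. \tag{9}$$

Choose $\varrho\ge1$ with $C_0\varrho^{-\theta}\le1/2$, and let $K\ge\varrho$. If $|I|\le K$, the right side is at most $C_0K^\theta|J|^{-\theta}$.

Let $|I|>K$, and recall that $\Phi^j(z)\ge|d|^{-\theta}$. If $\operatorname{dist}(0,I)\ge\varrho$, or if $\Phi^j(z)\ge2C_0|d|^{-\theta}$, the right side of (9) is at most $\Phi^j(z)/2$.

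In the remaining case, $\mathbb P(\xi\in I)$ is bounded below independently of $K$. Moreover $I$ extends to a half-line $H$ with $H\setminus I\subseteq\{|\xi|\ge K/2\}$. Lemma 2.5 gives

$$\mathbb E[\Phi^j(z')-\Phi^j(z);\ \xi\in I]\le-c|d|^{-\theta}+2C_0|d|^{-\theta}\,\mathbb P(|\xi|\ge K/2).$$

For a large fixed $K$ this is at most $-c\,\Phi^j(z)$, with a new constant $c$. ∎

## 3. Convergence to a local minimizer

Assumptions A 2.1 and A 2.2 are in force in this section. All points remain in a fixed compact sublevel set, and $\phi(b^t)$ decreases to a limit $\phi_\infty$.

Two standard facts are used (Williams 1991). A nonnegative supermartingale is almost surely bounded. Adapted events occur infinitely often, almost surely, exactly when the sum of their conditional probabilities diverges (the conditional Borel–Cantelli lemma).

### 3.1 Stationarity

For a population $X$, let $\Phi_i$ be the potential (6) of the $i$th components. Put $\Phi=\sum_i\Phi_i$ and $\Phi^j=\sum_i\Phi_i^j$. The *gap* of a move of point $j$ is

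$$\gamma=\min_i\min_{k\ne j}|x_{j,i}-x_{k,i}|.$$

It satisfies $\gamma\le|d_i|$ for all $i$, and $\gamma^{-\theta}\le\Phi^j(X)\le C\gamma^{-\theta}$.

Given $0<\varepsilon\le1/(4\sqrt n)$, put $r=\gamma/\varepsilon$. A point $y$ is *regular* if $\nabla\phi(y)\ne0$ and

$$\|\nabla\phi(y')-\nabla\phi(y)\|\le\varepsilon\|\nabla\phi(y)\|\qquad\text{whenever }\|y'-y\|\le2r.$$

A move is *singular* if its trial is accepted and is not regular. Such a trial satisfies

$$\|\nabla\phi(y)\|\le\omega(2\gamma/\varepsilon)/\varepsilon, \tag{10}$$

where ω is a modulus of continuity of $\nabla\phi$ on a fixed compact set.

**LEMMA 3.1** *There are $\varepsilon,c>0$, independent of φ, with the following property. If a move has acceptance probability $q$ and results in the population $X'$, then*

$$\mathbb E[\Phi^j(X');\ \text{the move is not singular}]\le(1-cq)\,\Phi^j(X).$$

*Proof* Rejected trials contribute $(1-q)\Phi^j(X)$. Let $A=\{\phi<\phi(x_j)\}$. An accepted regular trial lies in $A$ almost surely, because the nonstationary part of a level set is null.

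An *$i$-chord* is a maximal open segment of $A$ parallel to the $i$th axis. Let $A_i$ be the union of the $i$-chords that contain a regular point, and let $\lambda_i(y)$ be the length of the $i$-chord through $y$. Condition on the other components of $y$ and apply Lemma 2.6 to each chord. This gives

$$\mathbb E[\Phi_i^j(X');\ y\in A_i]\le(1-c)q\,\Phi^j_i(X)+C\,\mathbb E[\lambda_i(y)^{-\theta};\ y\in A_i]. \tag{11}$$

It is now shown that short chords are unlikely:

$$\mathbb P(y\in A_i,\ \lambda_i(y)\le s)\le Cqs/r\qquad(0<s\le r). \tag{12}$$

Let $y$ lie on a chord of length at most $s$ that contains a regular point $y_0$, and put $v=\nabla\phi(y_0)$. By Rolle's theorem, $\partial_i\phi$ vanishes somewhere on the chord. Therefore $|\partial_i\phi|\le2\varepsilon\|v\|$ on the ball of radius $2r$ about $y_0$, and $\phi(x_j)-\phi(y)\le2\varepsilon\|v\|s$.

Choose $k$ with $|v_k|\ge\|v\|/\sqrt n$. On the same ball, $\partial_k\phi$ has constant sign and modulus at least $\|v\|/(2\sqrt n)$. So the $k$-chord through $y$ ends within distance $4\sqrt n\,\varepsilon s\le r$ in the ascent direction. In the descent direction it extends at least $r\ge\gamma$.

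Thus $y$ is within $4\sqrt n\,\varepsilon s$ of an endpoint of a $k$-chord of length at least γ. By P3, the conditional density of $y_k$ on any such chord is at most $C/\gamma$. Summing over chords and over $k$ gives the bound $Cq\varepsilon s/\gamma$, which is (12).

Summing (12) over dyadic values of $s$ bounds the last expectation in (11) by $Cqr^{-\theta}\le Cq\varepsilon^\theta\Phi^j(X)$. It remains to sum over $i$ and take ε small. ∎

The value of ε is now fixed.

**LEMMA 3.2** *Almost surely the following holds for every $j$. If $(\bar x,\bar b)$ is an accumulation point of $(x_j^t,b^t)$, then $\phi(\bar x)=\phi(\bar b)=\phi_\infty$, and both points minimize φ over the smallest coordinate flat Π that contains them.*

*Proof* For rational $a$, let $\pi_a(x,b)$ be the probability that a trial formed from $x$ and $b$ has value less than $a$. By Fatou's lemma, $\pi_a$ is lower semicontinuous.

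If $a>\min_\Pi\phi$, then $\pi_a(\bar x,\bar b)>0$, so $\sum_t\pi_a(x_j^t,b^t)=\infty$. By the conditional Borel–Cantelli lemma, $\phi(x_j^t)<a$ eventually. Hence $\phi(\bar x)\le\min_\Pi\phi\le\phi(\bar b)=\phi_\infty\le\phi(\bar x)$. ∎

**THEOREM 3.3** *Assume that Assumptions A 2.1 and A 2.2 hold, with any $n\ge1$ and $m\ge2$. Almost surely, $\phi(x_j^t)\to\phi_\infty$ for all $j$, and some sequence $\{x_j^t\}$ has a stationary accumulation point. If φ is also convex, then $\phi_\infty=\min\phi$ almost surely.*

*Proof* The first claim follows from Lemma 3.2. The second is immediate when $\phi_\infty=\min\phi$.

Suppose that $\phi_\infty>\min\phi$. Then no flat in Lemma 3.2 equals $\mathbb R^n$. Hence $\min_i|x_{j,i}^t-b_i^t|\to0$ for every $j$. The gaps of the successive moves tend to zero, and $\Phi\to\infty$.

Fix $t_0$. Follow Φ from move to move after time $t_0$, and set it to zero from the first singular move onward. By Lemma 3.1 this process is a nonnegative supermartingale, so it is almost surely bounded.

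Since $t_0$ is arbitrary, infinitely many singular moves must occur. Their trials become points of the population, and by (10) their gradients tend to zero. This gives a stationary accumulation point, with value $\phi_\infty$. For convex φ, it is a global minimizer. ∎

### 3.2 Local minimizers and rate of convergence

Let φ be $C^2$, and let $x^*$ be a stationary point with positive definite Hessian. Take an open ball $U$ about $x^*$ such that the Hessian has its eigenvalues in $[\mu_1,\mu_2]$, with $\mu_1>0$, on the concentric ball of twice the radius. For $X^t\subset U$ define

$$e_t=\phi(b^t)-\phi(x^*),\qquad\mathcal E_t=\sum_j\big(\phi(x_j^t)-\phi(x^*)\big),\qquad Z_t=\Phi(X^t)\,e_t^{\theta/2}.$$

Almost surely $e_t>0$.

**LEMMA 3.4** *There are $K\ge1$ and $\kappa<1$ such that $W_t=(Z_t+K)\mathcal E_t$ satisfies*

$$\mathbb E[W_{t+1};\ X^{t+1}\subset U\mid X^t]\le\kappa W_t\qquad\text{when }X^t\subset U.$$

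*Proof* First, every move has $q\ge c$. The midpoint $z$ of $x_j$ and $b$ satisfies $\phi(z)\le\phi(x_j)-\mu_1\|d\|^2/8$. So the trial is accepted if, for all $i$,

$$|\xi_i-\tfrac12|\le\tfrac12\sqrt{\mu_1/\mu_2}\qquad\text{and}\qquad(\xi_i-\tfrac12)\,d_i\,\partial_i\phi(z)\le0.$$

By P1, this event has probability at least $c$.

Next, singular moves are estimated. By (10), a singular trial in $U$ lies in the ball $Q$ of radius $C_1\gamma$ about $x^*$, for a constant $C_1$. Since $\gamma\le|d_i|$, P1 shows that the density of $y$ varies by a bounded factor on $Q$. By (3), the conditional mean of $\Phi^j(X')$ given $y\in Q$ is at most $C\gamma^{-\theta}$.

Let $\rho=\|b-x^*\|$, and choose $i$ with $|b_i-x_i^*|\ge\rho/\sqrt n$. By P1, the density of $y_i$ is at most $C/|y_i-b_i|$. Therefore

$$\mathbb P(y\in Q)\le C\min\{1,\gamma/\rho\}\le C(\gamma/\rho)^\theta.$$

Together with Lemma 3.1, this gives for each move

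$$\mathbb E[\Phi^j(X');\ X'\subset U]\le(1-c)\Phi^j(X)+Ce_t^{-\theta/2}. \tag{13}$$

During the iteration, give each term of Φ the weight $1-c$ until one of its points has had its move, and the weight 1 afterwards. Set the weighted sum to zero if a point leaves $U$. By (13), each move raises its expectation by at most $Ce_t^{-\theta/2}$. Every term involves an index other than ℓ, so all final weights equal 1. Since $e_{t+1}\le e_t$,

$$\mathbb E[Z_{t+1};\ X^{t+1}\subset U\mid X^t]\le(1-c)Z_t+C_2. \tag{14}$$

Put $\bar Z=2C_2/c$, and suppose that $Z_t\le\bar Z$. Let $j\ne\ell$ be a worst point, with error $\eta\ge\mathcal E_t/m$. Then $\|d\|\le C\sqrt\eta$, and $|x_i^*-b_i|\le C\sqrt{e_t}\le C|d_i|$ for all $i$.

By P1, with probability bounded below, the trial falls within a small fixed multiple of $\sqrt\eta$ of $x^*$, and the error of point $j$ is at least halved. So in this case $\mathbb E[\mathcal E_{t+1};X^{t+1}\subset U\mid X^t]\le(1-c')\mathcal E_t$ for some $c'>0$.

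Since always $\mathcal E_{t+1}\le\mathcal E_t$, the expectation in the statement is at most

$$\big((1-c)Z_t+C_2+K-Kc'\mathbf 1_{\{Z_t\le\bar Z\}}\big)\mathcal E_t.$$

Take $K\ge\max\{1,2C_2/c'\}$. The bracket is at most $(1-c)Z_t+(1-c'/2)K$ if $Z_t\le\bar Z$, and at most $(1-c/2)Z_t+K$ if $Z_t>\bar Z$. Both bounds give the result. ∎

**THEOREM 3.5** *Assume that Assumptions A 2.1 through A 2.3 hold, with any $n\ge1$ and $m\ge2$. Almost surely, all points generated by Algorithm 1 converge to the same local minimizer $x^*$, and*

$$\limsup_{t\to\infty}\ \max_j\|x_j^t-x^*\|^{1/t}<1.$$

*Every local minimizer in the interior of Ω is the limit with positive probability.*

*Proof* The compact sublevel set contains finitely many stationary points.

First, it is proved that some local minimizer is an accumulation point. This is clear if $\phi_\infty=\min\phi$. Otherwise, the proof of Theorem 3.3 gives infinitely many singular moves with $\gamma\to0$. By (10) and nondegeneracy, there is a stationary point $x^*$ such that infinitely many of their trials lie in the ball $Q$ of radius $C_1\gamma$ about $x^*$. In particular, $\phi(x^*)=\phi_\infty$.

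Suppose that $x^*$ is not a local minimizer. Its Hessian has a negative eigenvalue, so for small γ the ball $Q$ contains a ball of radius $c\gamma$ on which $\phi<\phi(x^*)$. The trial density varies by a bounded factor on $Q$. Conditionally on the past, therefore,

$$\mathbb P\big(\phi(y)<\phi(x^*)\big)\ge c\,\mathbb P(y\in Q).$$

The conditional Borel–Cantelli lemma, applied to both events, produces a trial with value below $\phi_\infty$. This is impossible.

Second, it is proved that the whole swarm converges to this local minimizer $x^*$. Take $U$ as in Lemma 3.4. Its closure meets the level set $\{\phi=\phi_\infty\}$ only at $x^*$. By Lemma 3.2 and Assumption A 2.3, an accumulation pair $(\bar x,\bar b)$ has $\bar x=x^*$ if and only if $\bar b=x^*$.

Thus, for large $t$, either all points of $X^t$ lie in $U$ or none does. The point $b^t$ belongs to both $X^t$ and $X^{t+1}$, so the alternative cannot change. The population visits $U$ infinitely often, and hence it eventually stays there.

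By Lemma 3.4, for each $t_0$ with $X^{t_0}\subset U$,

$$\mathbb E[W_t;\ X^{t_0},\dots,X^t\subset U\mid X^{t_0}]\le\kappa^{t-t_0}W_{t_0}. \tag{15}$$

For $\kappa<\kappa_1<1$, the series $\sum_t\kappa_1^{-t}\mathcal E_t$ therefore converges almost surely on the event of staying in $U$. This proves convergence and the rate.

Finally, let $x^*$ be any local minimizer in the interior of Ω. When $\mathcal E_t$ is small, leaving $U$ requires some $|\xi_i|\ge c\,\mathcal E_t^{-1/2}$. So the probability of leaving at iteration $t$ is at most $C\mathcal E_t^{\alpha/2}$. By (15) and Jensen's inequality, the probability of ever leaving is at most $CW_0^{\alpha/2}$.

Shrink a fixed configuration with distinct components toward $x^*$. Then $Z_0$ stays bounded and $\mathcal E_0\to0$. Hence $CW_0^{\alpha/2}<1$ on a nonempty open set of initial populations. ∎

**Remark 2** The shifted hyperbolic penalty is a smooth, convex and increasing function of the constraint value. For convex $C^1$ data and bounded sublevel sets, Theorem 3.3 thus shows that Algorithm 1 finds an ε-global minimizer of the augmented Lagrangian over $\mathbb R^n$ in finite time, almost surely. For nonconvex data, the last part of Theorem 3.5 shows that the Lévy swarm alone does not guarantee this. Rudolph (2001) proves an analogous limitation for self-adaptive mutations.

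## 4. Bound constraints, step size rules and critical parameters

### 4.1 Collapse under bounds and general step sizes

Now φ is only continuous on Ω, and trials outside Ω are rejected. A point $x^*\in\Omega$ is called *improvable* if there are a signed coordinate vector $v$, a relative neighborhood $U$ of $x^*$ and $r>0$ such that

$$x+sv\in\Omega\quad\text{and}\quad\phi(x+sv)\le\phi(x)\qquad(x\in U,\ 0\le s\le r). \tag{16}$$

For $C^1$ functions, every point that violates the KKT conditions is improvable.

The classical integral

$$\int_0^\infty\log|1-t|\ t^{-1-\alpha}\,dt=\frac\pi\alpha\cot\pi\alpha\qquad(0<\alpha<1) \tag{17}$$

is used together with a comparison. Let α ≤ 1/2, $x,s>0$ and $\tau(t)=\mathbb P(sL>t)$. Let $V$ be even, and nonincreasing and locally absolutely continuous on $(0,\infty)$, with at most logarithmic growth at 0 and ∞. Then

$$\mathbb E[V(x+sL)-V(x);L<0]=\int_0^x\big(\tau(x-v)-\tau(x+v)\big)|V'(v)|\,dv-\int_x^\infty\tau(x+v)|V'(v)|\,dv.$$

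By P2, replacing $\tau(t)$ by $\tau(x)\sqrt{x/t}$ can only increase the right side. Therefore

$$\mathbb E[V(x+sL)-V(x);L<0]\le\tfrac12\tau(x)\sqrt x\int_0^\infty\big(V(x-t)-V(x)\big)t^{-3/2}\,dt. \tag{18}$$

The inequality is strict if $V'\ne0$ near $x$, because τ is bounded.

**LEMMA 4.1** *Let α ≤ 1/2, β = α/2 and $V(x)=(\log(1/|x|)-|x|^\beta)^+$. For every $r>0$ there is $\delta>0$ such that*

$$\mathbb E[V(x+sL)\mid x+sL\in J]\le V(x)$$

*for all $0<|x|<\delta$, all $s>0$ and all intervals $J$ with $|J|\ge r$.*

*Proof* By symmetry take $x>0$, and write $Y=x+sL$. Let $K$ be a large constant, and let δ be small in terms of $K$ and $r$.

If $s\ge Kx$, then P3, applied to $L$, bounds the conditional density of $Y$ by $C/(Kx)$. The conditional mean of $V(Y)$ is then at most $\log(1/x)-\log K+C\le V(x)$.

Let $s<Kx$. There is nothing to prove unless $J$ meets $(-x,x)$. In that case $J$ contains $[x,r/3]$ or $[-r/3,-x]$. For $y>0$, the density of $Y$ at $y$ is at least its density at $-y$. In both cases it follows that

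$$\mathbb E[V(Y)-V(x);\ Y\in J]\le\mathbb E[V(Y)-V(x);\ L<0]+V(x)\,\tau(r/6). \tag{19}$$

In the integral of (18), the logarithm contributes zero by (17). The term $-|x|^\beta$ contributes $-cx^{\beta-1/2}$, with $c>0$ because $|1-t|^\beta-1\ge\beta\log|1-t|$, strictly almost everywhere. Taking the positive part changes $V$ only outside $[-1/e,1/e]$, and adds $O(1)$.

So the first term on the right of (19) is at most $-c\tau(x)x^\beta$ for small $x$. Since $s<Kx$, one has $\tau(r/6)\le Cs^\alpha\le Cx^\alpha\tau(x)$. The second term is thus at most $C\tau(x)x^\alpha\log(1/x)$, which is smaller than $c\tau(x)x^\beta$ for small $x$. ∎

**THEOREM 4.2** *Let φ be continuous on Ω, and let trials outside Ω be rejected.*

*(a) Under Assumption A 2.1, the probability that all points of Algorithm 1 converge to the same improvable point is zero.*

*(b) Let α ≤ 1/2. In an arbitrary algorithm, let two points of Ω, initially distinct in every component, change only through greedy selection of trials $y_i=x_{j,i}+s_{j,i}L_i$. Here the $L_i$ are fresh independent copies of $L$, and the step sizes $s_{j,i}\ge0$ are arbitrary measurable functions of the past. The probability that both points converge to the same improvable point is zero.*

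*Proof* The improvable points are covered by countably many sets $U$ as in (16), each as small as desired relative to its $r$. Fix one of them, with $v$ along the $i$th axis, and fix a time $t_0$.

Use the potential $\Phi_i$ in case (a), and $V(x_{1,i}-x_{2,i})$ in case (b). From time $t_0$ on, set it to zero once any of the points concerned lies outside $U$.

Consider a move, and condition on the components of the trial other than the $i$th. The acceptable trials form a closed subset of a line. By (16), each connected component that meets $U$ has length at least $r$. On such a component, Lemma 2.6 or Lemma 4.1 shows that the potential does not increase on average, since $U$ is small. On the other components it is set to zero. In case (b), a move with $s_{j,i}=0$ cannot increase it.

The potential is therefore a nonnegative supermartingale, and it is almost surely bounded. If the points stayed in $U$ after time $t_0$ and converged to a common limit, it would tend to infinity. ∎

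**Remark 3** Part (b) allows the step sizes to depend on points moved by any other mechanism. It thus covers the master swarm of Rocha, Costa, and Fernandes (2016) with $p=1$, run together with their training swarm on a fixed subproblem. This requires that infeasible trials be rejected and that the Nelder–Mead replacements be switched off.

### 4.2 Critical parameters

**THEOREM 4.3**

*(a) Let $0<\alpha\le2$ and $\Lambda<0$. For $n=1$, $m=2$ and $\phi(x)=x^2$, Algorithm 1 converges with positive probability to a nonstationary point.*

*(b) Let $B=1$. If α ≤ 1/2, then Λ > 0 for every σ > 0. If $1/2<\alpha\le2$, then Λ < 0 for all sufficiently small σ.*

*(c) Let $\alpha=\sigma=1/2$ and $\mathbb P(B=1)=p=1-\mathbb P(B=0)$. There is $p^*\in(1/2,1)$ such that Λ has the sign of $p-p^*$.*

*Proof* (a) Consider first $\phi(x)=x$. A trial is accepted exactly when $\xi\le1$, and the distance $D_t$ between the two points is then multiplied by $|\xi|$. So $\log D_t$ is a random walk with drift Λ < 0. Since $\mathbb E\log^+|\xi|<\infty$, the sum $\Sigma=\sum_t|\xi_t|D_t/D_0$ is almost surely finite. Its law does not depend on the initial points. Both points converge to a common limit, and all trials lie within $D_0\Sigma$ of $b^0$.

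After a reflection if necessary, Ω contains a compact interval $I\subset(0,\infty)$. With positive probability, the initial points are close to the middle of $I$ and to each other, and the entire run stays in $I$. On $I$ the functions $x$ and $x^2$ give the same comparisons, so the two runs coincide.

(b) Here $\Lambda=\mathbb E[\log|1+\sigma L|;L<0]$. For α ≤ 1/2, apply the strict form of (18) with $V=-\log|\cdot|$, $x=1$ and $s=\sigma$. By (17), this gives $-\Lambda<0$.

For $1/2<\alpha<1$, dominated convergence shows that $\sigma^{-\alpha}\Lambda$ tends to a positive multiple of (17) as σ → 0. This limit is negative. For $1\le\alpha\le2$, the positive part of the integrand contributes $O(\sigma^\alpha)$ to Λ. The negative part, divided by $\sigma^\alpha$, tends to $-\infty$. This follows from Fatou's lemma if α < 2. If α = 2, the negative part has modulus at least $c\sigma$.

(c) Write $\Lambda=p\Lambda_1+(1-p)\Lambda_0$, where the subscript is the value of $B$. By (b), $\Lambda_1>0$. Let $G_0=\mathbb E[\log|\sigma L|;\sigma L<-1]$. Then $\Lambda_1\le G_0$, and $\Lambda_0=\mathbb E\log|\sigma L|-G_0$ by symmetry.

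The representation of $L$ as a Cauchy variable divided by $2Z^2$ gives $\mathbb E\log|L|=\gamma_E$, Euler's constant. Hence $\Lambda_0+\Lambda_1\le\gamma_E-\log2<0$, and the zero of Λ lies in $(1/2,1)$. ∎

Parts (a) and (b) also show that Theorem 4.2(b) fails for every α > 1/2. A numerical evaluation, which is not used in any proof, gives $\Lambda_0\approx-0.61$, $\Lambda_1\approx0.25$ and $p^*\approx0.71$.

## 5. Conclusions

For α ≤ 1/2 and Λ > 0, the Lévy bare-bones swarm needs no safeguard against collapse. On generic unconstrained smooth problems with bounded sublevel sets, it converges almost surely to a local minimizer at a linear rate, in every dimension and with as few as two points. Under these assumptions the heavy tails prevent premature convergence, but they do not ensure global optimality. For centered steps, α = 1/2 is the largest index that prevents premature convergence at every scale and for every population size.

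Several questions remain open. The constants in the rate are not optimized and depend on $n$ and $m$. With bounds, only collapse at improvable points has been excluded, and convergence itself has not been proved. The case Λ = 0, the case Λ < 0 with three or more points, and the case α > 1/2 with Λ > 0 are not decided.
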